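# The $L_1$ Weiszfeld Algorithm for Hyperplanes Has Non-Elementary Iteration Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**—The generalized Weiszfeld algorithm seeks the $L_1$-closest point to a family of affine subspaces by solving a sequence of weighted least-squares problems. This paper shows that, for hyperplanes in unrestricted dimension and in exact arithmetic, its iteration count is not bounded by any fixed number of exponentials of the input size. For each $n$ there is a rational input of $2^{O(n^2)}$ bits, including a starting point, on which the algorithm never gets stuck and converges to a global minimum, yet has more than three times the optimal cost after a number of steps equal to a tower of $n$ twos. With $2^{2^{O(n)}}$ bits, the same happens from the least-squares starting point. Conversely, on every rational $L_1$ regression input, the algorithm gets stuck or reaches any fixed relative accuracy within a tower of exponential height.

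**Index Terms**—Weiszfeld algorithm, iteratively reweighted least squares, $L_1$ regression, lower bounds.

## 1 Introduction / Literature Review

This paper asks how far convergence theorems for generalized Weiszfeld algorithms can be strengthened into bounds on the number of iterations. Aftab, Hartley and Trumpf [1] prove convergence for $L_q$ means of points, $1\le q<2$. They also propose the method for the closest point to a family of affine subspaces, a problem developed in [2]. For $q=1$ and subspaces $H_1,\dots,H_k$, the update is

$$\mathbf x^{t+1}=\operatorname*{argmin}_{\mathbf x}\sum_{i=1}^k\frac{d(\mathbf x,H_i)^2}{d(\mathbf x^t,H_i)} . \tag{1}$$

The recognized weakness of the method is that an iterate may land on the data and get stuck. For points, [1, Section 2.2.2] regards this as a minor matter, partly because nearby iterates leave a non-optimal data point at a geometric rate. One might therefore expect a reasonable iteration bound for every run that does not get stuck.

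We show that for hyperplanes no such bound is elementary, even for a factor-3 approximation. The algorithm can approach a hyperplane quadratically, but it leaves only geometrically. Thus $T$ steps of approach can take $2^T$ steps to undo. We arrange for this to happen $n$ times in succession, each escape supplying the time for the next approach.

The difficulty is that ordinary coupling between the stages disturbs the quadratic convergence. We construct a convex problem in which each stage controls the next *exactly*, with no effect in the reverse direction. We also prove a tower upper bound, so the type of growth is correct, although the two heights differ.

For points, convergence goes back to Weiszfeld [18] and Kuhn [11], and a sublinear rate is given in [5]. The possibility of quadratic convergence to a data point is due to Katz [10].

For hyperplanes, (1) is iteratively reweighted least squares (IRLS) without smoothing or damping. Straszak and Vishnoi [15] give an example in which it gets stuck at the first step. Their iteration bound for a damped version is $2^{\mathrm{poly}(L)}$ at fixed accuracy, where $L$ is the input size. Ene and Vladu [8] obtain a bound polynomial in the number of residuals and the inverse accuracy by changing the weights. Smoothed versions are analyzed in [4], [7], [12], and failures of one smoothing rule appear in [3]. A lower bound for the related Physarum dynamics, linear in an inverse optimality gap, is proved in [6]. We know of no earlier non-elementary lower bound for these methods.

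## 2 $L_1$ Optimization for Hyperplanes

### 2.1 Algorithm

An *input* consists of a matrix $A\in\mathbb Z^{k\times N}$ of rank $N$, a vector $\mathbf b\in\mathbb Z^k$ and a point $\mathbf x^0\in\mathbb Q^N$. Its *size* is its total bit length. Put

$$\mathbf r(\mathbf x)=A\mathbf x-\mathbf b,\qquad C(\mathbf x)=\|\mathbf r(\mathbf x)\|_1,\qquad C^*=\min C .$$

The algorithm is

$$\mathbf x^{t+1}=\operatorname*{argmin}_{\mathbf x}\sum_i\frac{r_i(\mathbf x)^2}{|r_i(\mathbf x^t)|}. \tag{2}$$

Scaling $A$ and $\mathbf b$ by a common factor does not change the iterates, so rational data are covered too. If the rows of $A$ have equal Euclidean length, $C$ is proportional to the sum of distances to the hyperplanes $r_i=0$, and (2) is (1). We say that a run *gets stuck* if some $r_i(\mathbf x^t)$ is zero.

### 2.2 A dual interpretation

**Lemma 2.1.** *Let $\mathbf x^t$ have no zero residual, let $\mathbf x^{t+1}$ be any point, and set $\lambda_i^t=r_i(\mathbf x^{t+1})/|r_i(\mathbf x^t)|$. Then (2) holds if and only if $\sum_i\lambda_i^t r_i(\mathbf x)$ is independent of $\mathbf x$. In that case its value $E_t$ is the minimum in (2), and*

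$$E_t\le C(\mathbf x^t),\qquad C(\mathbf x^{t+1})^2\le C(\mathbf x^t)E_t . \tag{3}$$

*In particular, the cost is non-increasing.*

*Proof:* Independence of $\mathbf x$ means $A^\top\lambda^t=0$, which is the normal equation of (2). Evaluating at $\mathbf x^{t+1}$ identifies $E_t$. The first inequality follows by trying $\mathbf x=\mathbf x^t$ in (2). The second is Cauchy–Schwarz. □

## 3 Iteration Bounds

Define $\operatorname{tow}(1)=2$ and $\operatorname{tow}(n+1)=2^{\operatorname{tow}(n)}$.

**Theorem 3.1.** *For every $n\ge1$ there is an input of size $2^{O(n^2)}$, with rows of $A$ of equal length, such that*

1. *the run never gets stuck and converges to a global minimizer of $C$;*
2. *$C(\mathbf x^t)>3C^*>0$ for all $t\le\operatorname{tow}(n)$.*

*There is also such an input of size $2^{2^{O(n)}}$ in which $\mathbf x^0$ is the $L_2$-closest point to the hyperplanes.*

**Theorem 3.2.** *There is a polynomial $p$ with the following property. For every input of size $L$ and every $0<\epsilon\le1$, within $\operatorname{tow}(\lceil 2^{p(L)}/\epsilon\rceil)$ steps the run gets stuck or satisfies $C(\mathbf x^t)\le(1+\epsilon)C^*$.*

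Let $\mathcal T(L)$ be the largest number of steps needed to reach cost at most $3C^*$, over inputs of size at most $L$ that never get stuck. For some $c>0$ and all large $L$, the theorems give

$$\operatorname{tow}\big(\lfloor c\sqrt{\log L}\rfloor\big)\le\mathcal T(L)\le\operatorname{tow}\big(2^{\mathrm{poly}(L)}\big).$$

The left side eventually exceeds every fixed iterate of the exponential function. The proofs are in Sections 5 and 6.

## 4 A One-Dimensional Timer

### 4.1 Points and masses

Let $Y\subset\mathbb Q$ consist of eleven points: $0$, $\pm1$, and two *gates*

$$\Big\{\frac{j}{30+j}: j=30,\dots,33\Big\},\qquad \Big\{-\frac{j}{15+j}: j=30,\dots,33\Big\}.$$

In the coordinate $u=|z|/(1-|z|)$, a gate spans $[c,1.1c]$, with $c=1$ on the right and $c=2$ on the left. Call $z$ *inner* if it lies in $(-\frac23,0)$ or $(0,\frac12)$. Call it *outer* if it lies in $(-1,-\frac{11}{16})$ or $(\frac{11}{21},1)$.

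Fix $\eta=10^{-4}$. We use three mass vectors $m^e$ on $Y$, with $e\in\{0,1,-1\}$. The vector $m^0$ has mass $1$ at $0$ and mass $\eta$ at every other point. For $e=\pm1$, the vector $m^e$ has an additional mass $4$ at the point $e$. The Weiszfeld map for $\sum_y m_y^e|z-y|$ is

$$g_e(z)=\frac{\sum_y m_y^e\,y/|z-y|}{\sum_y m_y^e/|z-y|}.$$

The timer *holds* when it applies $g_0$ and *runs* when it applies $g_{\pm1}$.

### 4.2 Holding and running

The two gates are placed so that a running timer can jump over at least one of them.

**Lemma 4.1.** *Let $0<z_0\le1/100$.*

1. *$0<g_0(z_0)\le z_0^2$.*
2. *There are $e\in\{\pm1\}$ and an integer $T\ge\log_4(1/z_0)$ such that the orbit $z_{t+1}=g_e(z_t)$ is inner for $t<T$. For $t\ge T$ it is outer, has the sign of $e$, and converges monotonically to $e$.*

*Proof:* Put $S(z)=\sum_{y\ne0}1/|z-y|$. On $[-\frac47,\frac25]$ each term is at most $11$, so $S\le110$. An inner $z$ has five nonzero points of $Y$ on either side, and hence $\sum_{y\neq0}y/|z-y|=zS$. Therefore, for inner $z$ and $e=\pm1$,

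$$g_0(z)=\frac{\eta zS}{1/|z|+\eta S},\qquad g_e(z)=\frac{4e/|z-e|+\eta zS}{1/|z|+4/|z-e|+\eta S}. \tag{4}$$

This proves the first claim.

Let $u_t=|z_t|/(1-|z_t|)$. Choose $T\geq1$ with $4^{T-1}u_0\in[\frac13,\frac43)$. Take $(e,c)=(1,1)$ if this number is below $\frac23$, and $(e,c)=(-1,2)$ otherwise. Then

$$c/3\le4^{T-1}u_0<2c/3 ,$$

and $4^T\ge1/z_0$.

If $z_t$ is inner and has the sign of $e$, then (4) shows that $z_{t+1}$ has that sign and

$$u_{t+1}=u_t\,\frac{4+h}{1+h},\qquad h=\eta|z_t|(1-|z_t|)S(z_t).$$

The only other case is $t=0$, $e=-1$. There $z_1<0$ and

$$u_1=u_0\,\frac{1-z_0}{1+z_0}\cdot\frac{4-h}{1+h},\qquad h=\eta z_0(1+z_0)S(z_0).$$

By induction, $0<u_t\le4^tu_0$ and $z_t\in(-\frac47,\frac25)$ for $t<T$. Write $u_{t+1}=4u_t(1-\theta_t)$. Then $0\le\theta_t\le110\eta u_t$, except in the special first step, where $0\le\theta_0\le0.03$. Since $\sum_{t<T}u_t<2$, we have $\sum_{t<T}\theta_t<0.1$. Thus

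$$u_T\ge0.9\cdot4^Tu_0\ge1.2c ,$$

and $z_T$ is beyond the gate.

Every value of $g_e$ lies in $(-1,1)$. On the outer interval next to $e$,

$$g_e(z)-z=\frac{(3-8\eta)e}{\sum_y m_y^e/|z-y|}.$$

The orbit therefore stays in that interval and converges monotonically to $e$. □

### 4.3 Reading the timer

For $a\notin Y$ and $z\in\mathbb R$, define $\pi(e,a,z)\in\mathbb R^Y$ by

$$\pi_y(e,a,z)=m_y^e\,\frac{g_e(a)-y}{|a-y|}\,(z-y).$$

Let $\ell(\pi)=\sum_y\pi_y$. By Lemma 2.1, $\ell(\pi(e,a,z))$ is positive and independent of $z$. The next lemma is the main tool of the construction. It reads the state of the timer using a polynomial with positive coefficients.

**Lemma 4.2.** *There is a homogeneous polynomial $M$ on $\mathbb R^Y$, of some degree $D\ge2$, in which every monomial of degree $D$ has a positive rational coefficient, with the following property. For all $e\in\{0,\pm1\}$ and $z\in\mathbb R$, the vector $\pi=\pi(e,a,z)$ satisfies*

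$$M(\pi)=\begin{cases}\eta\,\ell(\pi)^D&\text{if $a$ is inner},\\ (\eta+4)\,\ell(\pi)^D&\text{if $a$ is outer}.\end{cases}$$

*Proof:* We use two standard facts [9]. The image of a projective variety under a morphism is Zariski closed. A homogeneous ideal with no zero in complex projective space contains all forms of sufficiently high degree.

**Step 1. Parametrization.** Fix $e$ and one of the four inner or outer intervals. On that interval the signs $\sigma_y=\operatorname{sign}(a-y)$ are constant. The number $s=\sum_y\sigma_ym_y^e$ is within $10\eta$ of an odd integer, so it is nonzero. Define polynomials in $a$ by

$$F=\prod_y(a-y),\quad H=\sum_y\frac{\sigma_ym_y^eF}{a-y},\quad G=aH-sF,\quad \Lambda_y=H-\frac{sF}{a-y}.$$

Then $g_e=G/H$ on the interval, and $G-yH=(a-y)\Lambda_y$.

Homogenize $G,H$ to degree $10$ and $\Lambda_y$ to degree $9$, writing $a=a_1/a_0$. The forms $G,H$ have no common zero on $\mathbb P^1(\mathbb C)$. Indeed, a finite common zero would be a root of $F$, where $H\ne0$, and the leading coefficient of $H$ is $s$. Hence at most one $\Lambda_y$ vanishes at any point.

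It follows that at most two of the eleven forms

$$\Phi_y=\sigma_ym_y^e\,\Lambda_y(a_0,a_1)\,(z_1-yz_0)$$

vanish together. They define a morphism $\Phi:\mathbb P^1\times\mathbb P^1\to\mathbb P^{10}$. Its image is closed and contains the points represented by $\pi(e,a,z)$ for $a$ in the interval. Moreover,

$$(a_1-ya_0)\Phi_y=\sigma_ym_y^e\,(G-yH)(z_1-yz_0).$$

Thus, for every vector $\pi$ representing a point of the image, there are nonzero polynomials $\alpha,\beta$, of degrees at most $2$ and $1$ respectively, such that

$$\beta(y)\pi_y=\sigma_ym_y^e\,\alpha(y)\qquad(y\in Y). \tag{5}$$

**Step 2. Disjointness.** Let $X_{\rm in}$ and $X_{\rm out}$ be the unions of these images over all $e$ and over the inner and outer intervals respectively. Suppose they have a common point. Write (5) for it twice, with data $(\sigma,\alpha,\beta)$ and $(\sigma',\alpha',\beta')$.

All gate points have mass $\eta$. The signs $\sigma,\sigma'$ agree on one gate and are opposite on the other. Hence each of $\alpha\beta'-\alpha'\beta$ and $\alpha\beta'+\alpha'\beta$ has four roots. Both have degree at most three, so both vanish identically. This gives $\alpha\beta'=0$, a contradiction.

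**Step 3. Positivity.** The sum of the ideals of $X_{\rm in}$ and $X_{\rm out}$ therefore contains $\ell^d$ for some $d\ge2$. So there is a form $P$ of degree $d$ with $P=0$ on $X_{\rm in}$ and $P=\ell^d$ on $X_{\rm out}$. After substitution of the maps $\Phi$, these conditions are rational linear equations in the coefficients of $P$. We may thus take $P$ rational.

For a small rational $\varepsilon>0$, all coefficients of $U=\ell^d+\varepsilon P$ are positive. Choose an integer $j$ with $R=(1+\varepsilon)^j>1+4/\eta$, and set $\theta=4/(\eta(R-1))\in(0,1)$. Then

$$M=\eta\big((1-\theta)\ell^{dj}+\theta U^j\big)$$

has the required values, with $D=dj$. □

The polynomial $M$ is now fixed. It does not depend on $n$.

## 5 Proof of the Lower Bound

**Outline 1.** *Theorem 3.1 is proved in five steps, matching the subsections below.*

1. *Prescribe a trajectory of $n+1$ timers, each starting the next.*
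2. *Define hyperplanes from the monomials of a positive polynomial.*
3. *Show that the algorithm follows the prescribed trajectory exactly.*
4. *Identify the limit and estimate the cost.*
5. *Bound the size and normalize the input.*

### 5.1 A chain of timers

Start timers $z_1,\dots,z_{n+1}$ at $1/100$, and put $T_0=0$. Given $T_{j-1}$, let timer $j$ hold at all steps $t<T_{j-1}$. By Lemma 4.1,

$$0<z_j^{T_{j-1}}\le100^{-2^{T_{j-1}}}.$$

Let $e_j$ be the direction supplied by that lemma for this value. From step $T_{j-1}$ onwards, timer $j$ applies $g_{e_j}$. Let $T_j$ be the first time it is outer. Then

$$T_j\ge T_{j-1}+3\cdot2^{T_{j-1}},\qquad\text{so}\qquad T_n>\operatorname{tow}(n). \tag{6}$$

Timer $j+1$ holds exactly while timer $j$ is inner. No timer ever belongs to $Y$. Write $\mathbf z^t=(z_1^t,\dots,z_{n+1}^t)$.

### 5.2 The hyperplanes

Introduce indeterminates $p_{j,y}$, for $1\le j\le n+1$ and $y\in Y$. Define vectors of polynomials by $\Pi_y^1=m_y^{e_1}p_{1,y}$ and

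$$\Pi_y^{j+1}=\begin{cases}M(\Pi^j)\,p_{j+1,y}&\text{if }y=e_{j+1},\\ m_y^0\,\ell(\Pi^j)^D\,p_{j+1,y}&\text{otherwise}.\end{cases} \tag{7}$$

Expand

$$K=\ell(\Pi^{n+1})=\sum_\alpha c_\alpha\prod_{j,y}p_{j,y}^{\alpha_{j,y}}.$$

This polynomial is homogeneous of degree $d_j=D^{n+1-j}$ in the $j$th block of indeterminates. Every monomial with these degrees has $c_\alpha>0$. This follows by induction, since $M$ dominates a positive multiple of $\ell^D$ coefficientwise.

For each $\alpha$, put

$$\rho_\alpha(\mathbf z)=\prod_{j,y}(z_j-y)^{\alpha_{j,y}}.$$

We linearize these polynomials by the usual Segre–Veronese map. Let $\nu(\mathbf z)\in\mathbb R^N$ list all nonconstant monomials of degree at most $d_j$ in each $z_j$. There is a unique affine function $r_\alpha$ on $\mathbb R^N$ with

$$r_\alpha(\nu(\mathbf z))=c_\alpha\rho_\alpha(\mathbf z).$$

These are the residuals of our input, and $\mathbf x^0=\nu(\mathbf z^0)$.

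The $\rho_\alpha$ include the products $\prod_jz_j^{i_j}(z_j-1)^{d_j-i_j}$, which span all polynomials with the given degree bounds. Hence $A$ has rank $N$.

### 5.3 The algorithm follows the timers

We claim that $\mathbf x^t=\nu(\mathbf z^t)$ satisfies (2). None of these points has a zero residual. Fix $t$ and put

$$\lambda_{j,y}^t=\frac{z_j^{t+1}-y}{|z_j^t-y|}.$$

Because $c_\alpha>0$, the multipliers of Lemma 2.1 factor:

$$\lambda_\alpha^t=\frac{r_\alpha(\mathbf x^{t+1})}{|r_\alpha(\mathbf x^t)|}=\prod_{j,y}(\lambda^t_{j,y})^{\alpha_{j,y}}.$$

Consequently, for a free variable $\mathbf z$, the sum $\sum_\alpha\lambda_\alpha^tr_\alpha(\nu(\mathbf z))$ is obtained from $K$ by substituting

$$p_{j,y}=\lambda^t_{j,y}(z_j-y). \tag{8}$$

Let $e(j,t)\in\{0,e_j\}$ index the map that timer $j$ applies at step $t$. Put $\pi^j=\pi(e(j,t),z_j^t,z_j)$ and $E_{j,t}=\ell(\pi^j)$. Recall that $E_{j,t}$ is positive and independent of $\mathbf z$.

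Under (8), we have $\Pi^j=\kappa_j\pi^j$, where $\kappa_1=1$ and $\kappa_{j+1}=(\kappa_jE_{j,t})^D$. For $j=1$ this is the definition. If it holds for $j$, then Lemma 4.2 gives

$$M(\Pi^j)=\begin{cases}\eta\,\kappa_{j+1}&\text{if timer $j$ is inner},\\(\eta+4)\,\kappa_{j+1}&\text{if timer $j$ is outer}.\end{cases}$$

In both cases (7) supplies exactly the masses used by timer $j+1$, multiplied by $\kappa_{j+1}$. This completes the induction.

It follows that

$$\sum_\alpha\lambda_\alpha^tr_\alpha(\mathbf x)=\prod_jE_{j,t}^{d_j}=:E_t \tag{9}$$

whenever $\mathbf x=\nu(\mathbf z)$. Such points affinely span $\mathbb R^N$, so (9) holds for every $\mathbf x$. Lemma 2.1 proves the claim.

### 5.4 The limit and the cost

The iterates converge to $\mathbf x^*=\nu(e_1,\dots,e_{n+1})$. Set

$$E_j^*=\sum_ym_y^{e_j}|e_j-y|\in[1,1+20\eta].$$

For $t\ge T_j$, timer $j$ moves towards $e_j$ and away from every other point of $Y$. Hence $|\lambda^t_{j,e_j}|<1$, while for $y\ne e_j$,

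$$\lambda^t_{j,y}\operatorname{sign}(e_j-y)\ge1,\qquad \lambda^t_{j,y}\to\operatorname{sign}(e_j-y).$$

Evaluating $\ell(\pi^j)$ at $z_j=e_j$ gives $E_{j,t}\ge E_j^*$ for $t\ge T_j$, and $E_{j,t}\to E_j^*$. Evaluating (9) at $\mathbf x^*$ gives $E_t\to C(\mathbf x^*)$.

Since $\limsup_t|\lambda_\alpha^t|\le1$, equation (9) also gives $\lim E_t\le C(\mathbf x)$ for every $\mathbf x$. Thus $\mathbf x^*$ is a global minimizer and

$$C^*=\prod_j(E_j^*)^{d_j}>0.$$

Now take $t=T_n$. The first $n$ timers are outer. The last is at some $a\in(0,1/100]$ and is running in direction $e=e_{n+1}$. Discarding its small masses, we obtain

$$E_{n+1,t}\ge\min_z\Big(\frac{z^2}{a}+\frac{4(z-e)^2}{|a-e|}\Big)=\frac1{a+|a-e|/4}>3.8>3E_{n+1}^*.$$

By (3) and (9), $C(\mathbf x^{T_n})\ge E_{T_n}>3C^*$. Monotonicity extends this to all $t\le T_n$, and (6) gives the required number of steps.

### 5.5 Size and normalization

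**Size.** Both $N$ and the number of residuals are at most $\prod_j(d_j+1)^{11}=2^{O(n^2)}$. Each application of (7) raises a common denominator, and a bound on the sum of the coefficients, to the power $D$, up to a constant factor. The $c_\alpha$ therefore have $2^{O(n)}$ bits over a common denominator. The same holds for the coefficients of the $\rho_\alpha$ and for $\mathbf x^0$. After denominators are cleared, the size is $2^{O(n^2)}$.

**Equal row lengths.** Let $\mathbf a_\alpha$ be the integer rows, and put $R=1+\max\|\mathbf a_\alpha\|^2$. By Lagrange's four-square theorem there are $\mathbf u_\alpha\in\mathbb Z^4$ with $\|\mathbf u_\alpha\|^2=R-\|\mathbf a_\alpha\|^2>0$. Regard them as quaternions. Add a variable $\mathbf v\in\mathbb R^4$, and replace $r_\alpha$ by the eight residuals

$$r_\alpha(\mathbf x)+\langle\omega\mathbf u_\alpha,\mathbf v\rangle,\qquad\omega\in\{\pm1,\pm\mathrm i,\pm\mathrm j,\pm\mathrm k\}.$$

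All rows now have squared length $R$. At $(\mathbf x^t,0)$ the eight weights are equal. The objective in (2) is then eight times the old objective plus a positive definite form in $\mathbf v$. Hence the iterates are $(\mathbf x^t,0)$. Their costs are multiplied by eight. So is the minimum, because $|r+h|+|r-h|\ge2|r|$.

**The least-squares start.** Before clearing denominators and equalizing rows, let $Q$ be a common denominator, of $2^{O(n)}$ bits, of the numbers $|r_\alpha(\mathbf x^0)|$. Replace $r_\alpha$ by $Q|r_\alpha(\mathbf x^0)|$ copies of $r_\alpha/|r_\alpha(\mathbf x^0)|$. This multiplies $C$ and the objective in (2) by $Q$, and the size becomes $2^{2^{O(n)}}$.

All residuals at $\mathbf x^0$ now have the same absolute value, and the two normalizations preserve this. Thus the first iterate is the $L_2$-closest point. Starting there loses one step, which (6) allows. This completes the proof of Theorem 3.1. □

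## 6 Proof of the Upper Bound

We first bound the total variation of the normalized multipliers, independently of the starting point. We then bound the time for which they can remain nearly constant.

Suppose that $\mathbf x^0,\dots,\mathbf x^{T+1}$ have no zero residual. Then $\mathbf b$ is not in the range of $A$. Let $V$ be the span of $\mathbf b$ and the columns of $A$. Define a linear functional $\tau$ on $V$ by $\tau(A\mathbf x-s\mathbf b)=s$. Put

$$\mu^t=\lambda^t/E_t,\qquad v^t=\mathbf r(\mathbf x^t)/(E_0\cdots E_{t-1}).$$

Lemma 2.1 gives

$$v_i^{t+1}=|v_i^t|\,\mu_i^t,\qquad \langle\mu^t,v\rangle=\tau(v)\quad(v\in V). \tag{10}$$

### 6.1 Circuits

For a nonempty index set $Z$, let $V_Z$ be the projection of $V$ to $\mathbb R^Z$. By Cramer's rule there is an integer $\Delta\le2^{\mathrm{poly}(L)}$ with the following properties.

- Every nonzero vector of minimal support in $V_Z$ is proportional to an integer vector of $1$-norm at most $\Delta$. Call these integer vectors *circuits*.
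- Each projection has a linear right inverse $R_Z:V_Z\to V$, given by a rational matrix whose entries, in absolute value, and common denominator are at most $\Delta$.
- The functional $\tau$ is given by a rational vector with the same bounds.

Every $v\in V_Z$ has a *conformal decomposition* $v=\sum_l\alpha_l\xi_l$ [13]. This has at most $|Z|$ terms, $\alpha_l>0$, and each circuit $\xi_l$ agrees in sign with $v$ on its own support. In particular, $\|v\|_1=\sum_l\alpha_l\|\xi_l\|_1$.

Apply this to $v^{t+1}$, which has the signs of $\mu^t$. Each index $i$ lies in the support of some $\xi_l$, so

$$|\mu_i^t|\le\langle\mu^t,\xi_l\rangle=\tau(\xi_l)\le B:=\Delta^2.$$

Uniform bounds of this kind are classical [14].

### 6.2 Total variation

The following lemma shows that one further multiplier is nearly constant on each of a bounded number of time intervals. It is proved in Appendix A.

**Lemma 6.1.** *Let $J\subseteq\{0,\dots,T\}$ be an interval and $Q$ a positive integer. Let $c$ be a linear functional on $V_Z$ whose values on circuits lie in $Q^{-1}\mathbb Z$. Put*

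$$\delta_t=\max_{\xi\text{ a circuit of }V_Z}|\langle\mu_Z^t,\xi\rangle-c(\xi)|,$$

*and let $\Gamma\ge\max\{4,k,\Delta,Q,B,\sum_{t\in J}\delta_t\}$. Then $J$ splits into $\Gamma^{O(1)}$ intervals. On each there are $i\in Z$ and a rational $\gamma$ with $\sum_t|\mu_i^t-\gamma|\le B$, where $hQ\gamma\in\mathbb Z$ for some integer $1\le h\le\Delta$.*

**Lemma 6.2.** $\sum_{t<T}\|\mu^{t+1}-\mu^t\|_1\le2^{\mathrm{poly}(L)}$.

*Proof:* We refine a partition of $\{0,\dots,T\}$ in $k$ rounds. After $j$ rounds, each interval $J$ has a set $S$ of $j$ indices and numbers $\gamma_i$, $i\in S$, such that

$$\sum_{t\in J}|\mu_i^t-\gamma_i|\le B\qquad(i\in S).$$

We also maintain that these numbers and the vector representing $\tau$ have a common denominator at most $\Delta^{2j+1}$.

For the next round, let $Z$ be the complement of $S$, and define

$$c(v)=\tau(R_Zv)-\sum_{i\in S}\gamma_i(R_Zv)_i .$$

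By (10), $\delta_t\le\Delta^2\sum_{i\in S}|\mu_i^t-\gamma_i|$, so $\sum_J\delta_t\le k\Delta^2B$. Take $Q\le\Delta^{2j+2}$ to be the current denominator times that of $R_Z$. Lemma 6.1 supplies the next index and preserves the denominator bound.

A single $\Gamma\le2^{\mathrm{poly}(L)}$ serves in all rounds, so the final partition has $\Gamma^{O(k)}$ intervals. The variation within an interval, or across a boundary, is at most $2kB$. □

### 6.3 Proof of Theorem 3.2

Write $C_t=C(\mathbf x^t)$, and suppose also that $C_T>(1+\epsilon)C^*$. Note that $C^*\le\|\mathbf b\|_1$. By Lemma 6.2, $\{0,\dots,T\}$ splits into $P\le2^{\mathrm{poly}(L)}/\epsilon$ intervals $[a,a']$ on which

$$\|\mu^t-\mu^a\|_\infty\le\frac{\epsilon}{4C^*}.$$

Apply (10) to an optimal residual vector. This gives an index $i$ with $|\mu_i^a|\ge1/C^*$. Put $f_t=|r_i(\mathbf x^t)|/C_t\le1$. For $a\le t<a'$, (3) yields

$$\frac{f_{t+1}}{f_t}=\frac{E_tC_t}{C_{t+1}}|\mu_i^t|\ge C_{t+1}|\mu_i^t|\ge(1+\epsilon)\Big(1-\frac\epsilon4\Big)\ge1+\frac\epsilon2 .$$

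Hence $a'-a=O(\epsilon^{-1}\log(1/f_a))$.

Each iteration solves a rational linear system and multiplies the bit length by at most $\mathrm{poly}(L)$. Thus $\log(1/f_a)\le L^{O(a+1)}$, and $a'+1\le L^{O(a+1)}/\epsilon$.

For a suitable integer $X\le\mathrm{poly}(L)/\epsilon$, this is at most $2^{2^{\max(a,X)}}$. Iterating over the $P$ intervals gives $T+1\le\operatorname{tow}(X+2P)$. The theorem follows on enlarging the polynomial $p$. □

## 7 Remarks and Extensions

### 7.1 Other approximation factors

Replacing $K$ by $K^s$ in Section 5.2 leaves the timers unchanged. It replaces $E_t$ and $C^*$ by their $s$th powers. Theorem 3.1 therefore holds with any fixed factor in place of $3$.

### 7.2 Scope

The lower bound concerns exact arithmetic, $q=1$, and intersecting hyperplanes in a dimension that grows with $n$. The starting point lies on a special invariant variety, although it can be made the least-squares solution. Nothing is claimed for random starts, for $q>1$, or for averaging points or rotations. The runs converge, so they do not conflict with the convergence results of [1], [2].

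The hard input is one of $2^{n+1}$ candidates, indexed by the directions $e_j$. The proof gives no fast way to decide which.

## 8 Conclusion

For hyperplanes, the assumption that the $L_1$ Weiszfeld algorithm never gets stuck yields a tower bound on its iteration count, and no elementary bound. Some modification, such as those of [8], [15], is therefore necessary for an elementary worst-case guarantee. The exact height of the tower, between $\sqrt{\log L}$ and $2^{\mathrm{poly}(L)}$, remains open.

## Appendix A: Proof of Lemma 6.1

The comparison of step length with progress in Step 3 is similar in spirit to the analysis of affine scaling by Tseng and Luo [16]. The successive treatment of coordinates recalls the layers of Vavasis and Ye [17].

All vectors below are restricted to $Z$. By conformal decomposition,

$$|\langle\mu^t,v\rangle-c(v)|\le\delta_t\|v\|_1\qquad(v\in V_Z).$$

Put $w^t=v^t/\|v^t\|_1$ and $s^t=\operatorname{sign}v^t$, and define

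$$\kappa_t=\langle\mu^t,w^t\rangle,\qquad \omega_t=\sum_i|w_i^t|(\mu_i^ts_i^t-\kappa_t)^2,\qquad \varepsilon_t=\omega_t+\delta_t .$$

**Step 1. Intervals with small total error.** By (10) and Cauchy–Schwarz,

$$\langle\mu^t,w^{t+1}\rangle=\frac{\sum_i|w_i^t|(\mu_i^t)^2}{\sum_i|w_i^t||\mu_i^t|}\ge\sqrt{\kappa_t^2+\omega_t}\ge\kappa_t+\frac{\omega_t}{2B}.$$

Hence $\kappa_{t+1}\ge\kappa_t+\omega_t/(2B)-\delta_t-\delta_{t+1}$ when $t,t+1\in J$. Since $|\kappa_t|\le B$ and $\omega_t\le B^2$, summation gives $\sum_J\varepsilon_t\le\Gamma^{O(1)}$.

Set $\theta=\Gamma^{-20}$. Split $J$ into $\Gamma^{O(1)}$ intervals, each of which is a singleton or has $\sum\varepsilon_t\le\theta$. A singleton satisfies the lemma with $\gamma=0$. It suffices to split an interval $J'$ of the second kind into at most three suitable pieces.

**Step 2. Multipliers near zero.** Let $t\in J'$. Each circuit $\xi$ in a conformal decomposition of $v^{t+1}$ has

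$$\langle\mu^t,\xi\rangle=\sum_i|\mu_i^t||\xi_i|.$$

As $\delta_t<1/Q$, either $c(\xi)\ge1/Q$, or $c(\xi)=0$ and $|\mu_i^t|\le\delta_t$ on the support of $\xi$. Therefore $c(v^{t+1})\ge0$, and

$$|\mu_i^t|>\delta_t\quad\Longrightarrow\quad|v_i^{t+1}|\le\Delta Q\,c(v^{t+1}). \tag{11}$$

Next decompose $v^t=\sum_l\alpha_l\xi_l$. If $c(\xi_l)>0$, then $\langle\mu^t,\xi_l\rangle\ge1/(2Q)$. Some $i$ in the support of $\xi_l$ thus has $|\mu_i^t|\ge1/(2Q\Delta)>\delta_t$. By (11),

$$\alpha_l\le|v_i^t|\le2Q^2\Delta^2c(v^{t+1}).$$

There are at most $\Gamma$ terms, and $c(\xi_l)\le2\Gamma^2$. Consequently

$$c(v^t)\le\Gamma^8c(v^{t+1}). \tag{12}$$

Call $i$ *idle at $t$* if $|v_i^{t+1}|>\Delta Q\,c(v^{t+1})$. Then $|\mu_i^t|\le\delta_t\le\theta$ by (11). By (12),

$$|v_i^t|\ge|v_i^{t+1}|/\theta>\Delta Q\,c(v^t).$$

So $i$ is also idle at every earlier time in $J'$.

If there is an idle index at some time, take the last such time. The initial part of $J'$ up to that time satisfies the lemma with this index and $\gamma=0$. Remove this part, and remove the first remaining time as a singleton.

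Call the rest $J''$. For $t\in J''$, no index is idle at $t-1$, so

$$c(w^t)\ge\Gamma^{-3}. \tag{13}$$

**Step 3. A rational growth factor.** Fix $t\in J''$ and define

$$\phi_t(\gamma)=\sum_i|w_i^t|\,|\mu_i^t-\gamma s_i^t|=\frac{\|v^{t+1}-\gamma v^t\|_1}{\|v^t\|_1}.$$

For a conformal decomposition $w^t=\sum_l\alpha_l\xi_l$,

$$\sum_l\alpha_l\big|\langle\mu^t,\xi_l\rangle-\kappa_t\|\xi_l\|_1\big|\le\phi_t(\kappa_t)\le\sqrt{\omega_t}.$$

Since $\sum_l\alpha_l\|\xi_l\|_1=1$, some circuit $\xi$ gives a number $\gamma_t=c(\xi)/\|\xi\|_1$ with $|\gamma_t-\kappa_t|\le2\sqrt\theta$.

Put $\psi=\mu^t-\gamma_ts^t$ and $d=(v^{t+1}-\gamma_tv^t)/\|v^t\|_1\in V_Z$. Then $d_i=|w_i^t|\psi_i$. For each circuit $\zeta$ in a conformal decomposition of $d$, the number

$$\langle\psi,\zeta\rangle=\sum_i|\psi_i||\zeta_i|$$

is within $\delta_t$ of $c(\zeta)-\gamma_t\langle s^t,\zeta\rangle$, which is an integer multiple of $1/(Q\|\xi\|_1)$.

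If that multiple is zero, then $|\psi_i|\le\delta_t$ on the support of $\zeta$. All such circuits together contribute at most $\delta_t$ to $\|d\|_1$. Every other circuit has $\langle\psi,\zeta\rangle\ge1/(2Q\Delta)\ge\|\zeta\|_1/(2\Gamma^3)$. Hence

$$\phi_t(\gamma_t)\le\delta_t+2\Gamma^3\langle\psi,d\rangle=\delta_t+2\Gamma^3\big(\omega_t+(\kappa_t-\gamma_t)^2\big).$$

Since $|\kappa_t-\gamma_t|\le\min\{\phi_t(\gamma_t),2\sqrt\theta\}$, the squared term contributes at most $\phi_t(\gamma_t)/2$. We obtain

$$\phi_t(\gamma_t)\le\Gamma^4\varepsilon_t. \tag{14}$$

**Step 4. One coordinate stays large.** We have $|\gamma_t-c(w^t)|\le3\sqrt\theta$, so (13) gives $\gamma_t\ge\Gamma^{-3}/2$. Therefore

$$\|w^{t+1}-w^t\|_1\le2\phi_t(\gamma_t)/\gamma_t\le\Gamma^8\varepsilon_t .$$

Any two vectors $w^t$ with $t\in J''$ thus differ by at most $\Gamma^{-12}$. As $|c(v)|\le2\Gamma\|v\|_1$, any two of the $\gamma_t$ differ by at most $6\Gamma^{-10}+2\Gamma^{-11}$. Distinct numbers of the form $c(\xi)/\|\xi\|_1$ differ by at least $1/(Q\Delta^2)\ge\Gamma^{-3}$. Hence all $\gamma_t$ have a common value $\gamma$.

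Choose $i$ with $|w_i^t|\ge1/\Gamma$ at the first time in $J''$. Throughout $J''$ this coordinate keeps its sign $s$ and has magnitude at least $1/(2\Gamma)$. By (14),

$$\sum_{t\in J''}|\mu_i^t-s\gamma|\le2\Gamma^5\theta\le B .$$

The number $s\gamma$ has the required denominator, and the lemma follows. □
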